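# A Sharp Lower Bound for the Two-Phase Quasi-Newton Method with Wolfe Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the worst-case speed of the two-phase quasi-Newton scheme of Chakraborty and Panda is studied on strongly convex functions with condition number $\kappa$. For each averaging weight $\lambda\in(0,1)$, and Wolfe constants $c_2\ge 1/3$ and $c_1$ small, smooth functions of $O(\kappa)$ variables are constructed on which an admissible choice of strong Wolfe steps needs $\Omega(\kappa^2\ln(1/\epsilon))$ iterations to reach relative accuracy $\epsilon$. BFGS needs only $O(\kappa\ln(\kappa/\epsilon))$ iterations on the same problems, with any Wolfe steps. A matching upper bound is proved for the two-phase scheme. For $\lambda=0$ and $c_1<1/2$, a suitable initial matrix and strong Wolfe steps are shown to lead to a non-stationary point of a smooth strongly convex function of two variables.

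## 1 Introduction

The BFGS method corrects its Hessian approximation along the step that it has just taken. This self-correction underlies its global convergence on convex functions under any Wolfe line search ([2], [9]). Explicit global rates are given in ([5], [6], [10]). The DFP method, in contrast, can fail on a strongly convex function [7]. Consider the problem

$$(P)\qquad \min_{x\in\mathbb R^n} f(x),$$

where $f$ belongs to the class $\mathcal F(m,M)$ of $C^2$ functions with $0\prec mI\preceq\nabla^2f\preceq MI$. Denote $\kappa=M/m$ and $f^*=\min f$. For a descent step $d$ from $x$, put

$$R_1=\frac{f(x+d)-f(x)}{\nabla f(x)^Td},\qquad R_2=\frac{\nabla f(x+d)^Td}{\nabla f(x)^Td}.$$

Given $0<c_1<c_2<1$, it is a *Wolfe step* if $R_1\ge c_1$ and $R_2\le c_2$, and a *strong Wolfe step* if also $|R_2|\le c_2$.

Following two-phase schemes for nonlinear equations [1], Chakraborty and Panda [3] proposed to update the matrix at a trial point $\bar x_k$ and then to search again from $x_k$. Let $f_k,g_k$ and $\bar f_k,\bar g_k$ be the values and gradients at $x_k$ and $\bar x_k$. With $\lambda\in(0,1)$, $\mu=1-\lambda$, $H_k=B_k^{-1}$, $s_k=\bar x_k-x_k$ and $y_k=\bar g_k-g_k$, their scheme is

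$$
\begin{aligned}
\bar x_k&=x_k+\bar\alpha_k\bar p_k, &\bar p_k&=-H_kg_k,\\
B_{k+1}&=B_k-\mu\frac{g_kg_k^T}{g_k^TH_kg_k}+\mu\frac{y_ky_k^T}{y_k^Ts_k},\\
x_{k+1}&=x_k+\alpha_kp_k, &p_k&=-H_{k+1}g_k,
\end{aligned}\tag{1}
$$

with Wolfe steps in both phases. Thus $B_{k+1}$ averages $B_k$ and its BFGS update with weights $\lambda$ and $\mu$. In [3], global convergence is stated under the additional assumption

$$(p_k-\bar p_k)^T\bar g_k<0,\tag{A}$$

and fewer iterations than BFGS are reported on most test functions. No global rate is given.

The natural benchmark is the rate of Jin, Jiang and Mokhtari [6, Theorem 4.1]. For BFGS with any Wolfe steps and $c_1<1/2$, they prove

$$f_k-f^*\le\Big(1-\frac{2c_1(1-c_2)}{\kappa}e^{-\psi(B_0)/k}\Big)^k(f_0-f^*),\tag{2}$$

where $\psi(B)=\operatorname{tr}(B/M)-\ln\det(B/M)-n\ge0$.

In this paper, we show that the global result of [3] cannot be improved to such a rate. For $c_2\ge1/3$ and $c_1\le\lambda^4\mu/8$, which includes the constants used in [3], the worst case over admissible Wolfe steps has $\kappa^2$ in place of $\kappa$. The exponent 2 is exact. We also show, for $c_1<1/2$, that the result cannot be extended to $\lambda=0$, even under (A). We know of no earlier lower bound for (1).

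As in the counterexamples ([4], [7], [8]), the iterates are prescribed first and the function is fitted afterwards. For the lower bound, the fitting uses the convex interpolation of [11]. The new ingredient is a family of exact solutions of (1), driven by a walk in a box.

The slow sequence is constructed in Section 2 and the convergence results are proved in Section 3. Section 4 discusses them for the constants of [3].

## 2 Constructing a slow two-phase sequence

Fix $\sigma\in(0,1)$ with $\mu\sigma<\lambda$, and denote

$$h=\frac{\lambda}{\mu(1-\sigma)},\qquad \ell^2=\frac{\mu(1+\sigma)}h,\qquad \theta=1+\frac1\sigma,$$

$$\gamma=1+h^2\ell^2=\mu(1+2h),\qquad \gamma'=1+(1+h)^2\ell^2,\qquad \chi(t)=1+(1+h)(\ell^2-t).$$

Direct calculation gives

$$\chi(1/h)=\sigma\gamma/h>0,\qquad \chi(0)-\theta\chi(1/h)=1-h\ell^2=\lambda-\mu\sigma>0.$$

Hence we can fix $T$ and $F$ with

$$\ell^2<T<1/h,\qquad \max\{1,\theta\chi(T)\}<F<\chi(0).\tag{3}$$

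Then $\chi(T)>0$, and $\varphi:=1-hT$ lies in $(0,\lambda)$.

The constants $\beta\ge1$, $\eta,a\in(0,1]$ and $J\in\mathbb N$ will be fixed in Lemma 2. The integer $K$ is chosen last and is large; it will be proportional to $\kappa$. Throughout the construction, $c$, $C$ and implied constants are independent of $K$ and of all indices.

**The walk.** Let $n-1=K+JK$. Split the coordinates of $\mathbb R^{n-1}$ into $K$ *slow* and $JK$ *fast* ones. Group the indices $k\ge1$ into blocks $\{bK+1,\dots,bK+K\}$, $b\ge0$. The first index of a block is called *long*, and the others *short*. Starting from $\omega_1=0$, define $\omega_{k+1}=\omega_k+\Delta_k$ by two rules.

1. During block $b$, slow coordinate number $b \bmod K$ travels from its present end of $[0,T/\ell]$ to the other end. It moves by $\ell$ at the long index and by $\ell_0=(T/\ell-\ell)/(K-1)$ at each short index.
2. At a short index $k$, fast coordinate number $k\bmod JK$ also switches between the values $0$ and $(\ell^2-\ell_0^2)^{1/2}$.

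Then $\|\Delta_k\|=\ell$ for all $k$. Denote

$$z_k=\omega_k-h\Delta_k,\qquad \bar z_k=\omega_k+\frac{\Delta_k}{h\ell^2},\qquad t_i(z)=\Delta_i^T(z-\omega_i).$$

Thus $t_j(z_j)=-h\ell^2$ and $t_j(\bar z_j)=1/h$.

Let $z\in\{z_j,\bar z_j\}$. All coordinates are bounded and $\Delta_i$ has at most two nonzero entries, so $|t_i(z)|$ is bounded independently of $J$ and $K$. A fast coordinate moves at most once in $JK$ consecutive indices, and a slow one moves in one block out of $K$. Since $\ell_0=O(1/K)$, the following hold **up to errors $O(1/K)$**.

- **(W1)** If $0<|i-j|<JK$, then $t_i(z)=0$ for $j<i$, and $\ell^2\le t_i(z)\le T$ for $j>i$. Also $t_i(z_{i+1})=\ell^2$.
- **(W2)** If $i$ is long and $|i-j|\le K^2/2$, then $t_i(z)=0$ for $j<i$, and $t_i(z)=T$ for $j\ge i+K$.
- **(W3)** If $i$ is long and $j\not\equiv i\pmod{K^2}$, then $t_i(z)\le T$.
- **(W4)** $t_i(0)\le T$ for every $i$.

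**The data.** Write $[z]=(\sqrt K,z)\in\mathbb R^n$ and $r_k=e^{-\beta(k-1)/K^2}$. Let $\alpha_k=a$ for long $k$ and $\alpha_k=a\eta/K$ for short $k$. For $k\ge1$, prescribe

$$B_k=\operatorname{diag}(0,I)+[\omega_k][\omega_k]^T\succ0,\qquad g_k=r_k[z_k],\qquad \bar g_k=\theta r_k[\bar z_k].$$

Multiplication by $B_k$ and $B_{k+1}$ shows that the directions in (1) are

$$\bar p_k=r_k\Big(-\frac{1+h\Delta_k^T\omega_k}{\sqrt K},\ h\Delta_k\Big),\qquad
p_k=r_k\Big(-\frac{1+(1+h)\Delta_k^T\omega_{k+1}}{\sqrt K},\ (1+h)\Delta_k\Big).\tag{4}$$

Hence, for every $z\in\mathbb R^{n-1}$,

$$-[z]^T\bar p_k=r_k\big(1-ht_k(z)\big),\qquad -[z]^Tp_k=r_k\,\chi(t_k(z)).\tag{5}$$

The points and function values are prescribed as

$$x_k=-\sum_{i\ge k}\alpha_ip_i,\quad \bar x_k=x_k+\frac{\bar p_k}{\sigma^2},\quad f_k=F\sum_{i\ge k}\alpha_ir_i^2,\quad \bar f_k=f_k-\frac{\varphi r_k^2}{2\sigma^2}.\tag{6}$$

These data satisfy the matrix update in (1) exactly. Indeed, (5) gives $\bar g_k^Ts_k=0$ and $g_k^TH_kg_k=\gamma r_k^2$, so $y_k^Ts_k=\gamma r_k^2/\sigma^2$. Since $1/\mu+h\sigma=1+h$, we have $y_k=(r_k/\sigma)v$ with $v=[\omega_{k+1}+h\Delta_k]$. The correction in (1) is therefore

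$$\frac\mu\gamma\big(vv^T-[z_k][z_k]^T\big)=\frac{\mu(1+2h)}{\gamma}\big([\omega_{k+1}][\omega_{k+1}]^T-[\omega_k][\omega_k]^T\big)=B_{k+1}-B_k.$$

The first equality holds because the two pairs of vectors have the same sum, while their differences are in the ratio $1+2h$.

## 3 Convergence of the two-phase scheme

We begin with a criterion for data to come from a function. It is a smoothed form of the interpolation theorem of [11]. For triples $(P,g_P,f_P)$ consisting of a point, a gradient and a value, denote

$$D(Q,P)=f_Q-f_P-g_P^T(Q-P).$$

**Lemma 1.** *Suppose $0<c<1$, $K\ge1$, and every ordered pair in a finite family of triples satisfies*

$$D(Q,P)\ge c\Big(\|Q-P\|^2+\frac{\|g_Q-g_P\|^2}{K}\Big).\tag{7}$$

*Then the family is interpolated by a $C^\infty$ function in $\mathcal F(c,\,c+2K/c)$ with Lipschitz Hessian.*

*Proof.* By (7), triples with the same point coincide. Put $L=2K/c$, $v_P=g_P-cP$ and $b_P=f_P-\frac c2\|P\|^2$. For $P\ne Q$, (7) gives

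$$b_Q-b_P-v_P^T(Q-P)=D(Q,P)-\tfrac c2\|Q-P\|^2>\frac{\|v_Q-v_P\|^2}{2L}.$$

This says that the piece $Q$ is the only active piece of

$$G(u)=\max_P\Big\{b_P+v_P^T(u-P)+\frac{\|v_P\|^2}{2L}\Big\}$$

at $u=Q-v_Q/L$. Hence the Moreau envelope $\min_u\{G(u)+\frac L2\|x-u\|^2\}$ equals $b_Q+v_Q^T(x-Q)$ near $x=Q$. The envelope is convex with $L$-Lipschitz gradient.

Convolve it with an even $C^\infty$ probability density of small compact support. This preserves these properties and makes the third derivatives bounded. Adding $\frac c2\|x\|^2$ gives the function. ∎

### 3.1 Lower bound analysis

**Lemma 2.** *The constants $\beta,\eta,a,J$ and $c>0$ can be fixed so that, for all large $K$, the data of Section 2 satisfy (7).*

*Proof.* Let $P\in\{x_j,\bar x_j\}$ and $Q\in\{x_k,\bar x_k\}$ be two different members of the family. Write $g_P=\vartheta r_j[z]$, where $(\vartheta,z)$ is $(1,z_j)$ or $(\theta,\bar z_j)$. Sums over $i$ run over $\min(j,k)\le i<\max(j,k)$. Denote

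$$\rho=r_{\min(j,k)}^2,\qquad w_i=\alpha_ir_i\max(r_i,r_j),\qquad S=\sum_i w_i.$$

The ratio $w_i/\alpha_i$ decreases in $i$, starting from $\rho$. From (5) and (6),

$$D(Q,P)=\sum_iw_iu_i+E_P+E_Q,\qquad
u_i=\begin{cases}\vartheta\chi(t_i(z))-Fr_i/r_j,&i\ge j,\\ F-\vartheta\chi(t_i(z))\,r_j/r_i,&i<j.\end{cases}$$

The term $E_P$ is present only if $P=\bar x_j$, and $E_Q$ only if $Q=\bar x_k$. They are

$$E_P=\frac{\varphi r_j^2}{2\sigma^2},\qquad E_Q=\frac{r_k}{\sigma^2}\Big(\vartheta r_j\big(1-ht_k(z)\big)-\frac{\varphi r_k}2\Big).$$

There is $C_0$, independent of $\beta,\eta,a,J,K$, such that $F+|\vartheta\chi(t_i(z))|\le C_0$ and $|E_Q|\le C_0\rho$. In particular $|u_i|\le C_0$. Put

$$\delta=\tfrac12\min\{\chi(0)-F,\ F-1,\ F-\theta\chi(T),\ \chi(T)\}>0,$$

and fix the constants so that

$$C_0e^{-\beta/2}\le\frac\delta2,\qquad \eta=\frac{\delta}{4C_0},\qquad a=\frac{\varphi}{48C_0},\qquad \frac{\delta aJ}{8}\ge C_0+2.$$

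*Step 1: the right side of (7).* Consider a window of at most $K^2$ consecutive indices. In it, the $\alpha_i$ add up to at most $2K$, and the first coordinate of $p_i$ is $O(r_i/\sqrt K)$. For any other coordinate, the $\alpha_i$ of the indices that move it add up to at most 2. Applying the Cauchy–Schwarz inequality to each coordinate of (4), we get $\|\sum\alpha_ip_i\|^2\le C\sum\alpha_ir_i^2$ on the window.

The last sum decreases at least by the factor $e^{-2\beta}$ from a full window to the next window. The triangle inequality therefore gives, for all $j,k$,

$$\|x_k-x_j\|^2\le C\sum_i\alpha_ir_i^2\le CS.\tag{8}$$

Also $\|s_k\|^2\le Cr_k^2$ and $\|[z]\|^2\le CK$. Hence

$$\|Q-P\|^2+\|g_Q-g_P\|^2/K\le C(S+\rho).\tag{9}$$

*Step 2: nearby iterates.* Let $P=x_j$, $Q=x_k$ and $|j-k|<JK$. By (W1) and $t_j(z_j)<0$,

$$u_i\ge\chi(0)-F-O(1/K)\ \ (i\ge j),\qquad u_i\ge F-1-O(1/K)\ \ (i<j).$$

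So $D(Q,P)\ge\delta S$. The vectors $z_j,z_k$ differ in $O(|j-k|)$ bounded coordinates, and $|r_j-r_k|\le\beta\sqrt\rho\,|j-k|/K^2$. Hence $\|g_k-g_j\|^2\le C\rho|j-k|$. Since $S\ge a\eta\rho|j-k|/(2K)$, this and (8) prove (7) for these pairs.

*Step 3: a bound for arbitrary pairs.* Call a long index $i$ *exceptional* if $j-K<i<j$ or $i\in\{j,j+K^2,j+2K^2,\dots\}$. Every other long index has $u_i\ge\delta$, by the following four cases.

- If $j<i\le j+K^2/2$, then $u_i\ge\chi(0)-F-O(1/K)$ by (W2).
- If $j-K^2/2\le i\le j-K$, then $u_i\ge F-\theta\chi(T)-O(1/K)$ by (W2).
- If $i>j+K^2/2$, then $u_i\ge\chi(T)-C_0e^{-\beta/2}-O(1/K)$ by (W3).
- If $i<j-K^2/2$, then $u_i\ge F-C_0e^{-\beta/2}$.

Only one kind of exceptional index occurs in a given sum, so their weights $w_i$ add up to at most $a\rho/(1-e^{-\beta})\le2a\rho$. A run of short indices weighs at most $\eta$ times the long index before it, or at most $\eta a\rho$ if it opens the sum. So the short indices weigh at most $\eta(S+a\rho)$ in total. Therefore

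$$\sum_iw_iu_i\ge\delta S-2C_0(\eta S+3a\rho)=\frac\delta2S-\frac\varphi8\rho.\tag{10}$$

*Step 4: the remaining pairs.* Suppose $|j-k|<JK$ and at least one of $P,Q$ is a trial point. Then $r_j/r_k=1+O(1/K)$. If $Q=\bar x_k$, then $1-ht_k(z)\ge\varphi-O(1/K)$, by (W1) or by $t_k(z_k)<0$. So each of $E_P,E_Q$ that is present is at least $\varphi\rho/4$, and (10) gives

$$D(Q,P)\ge\frac\delta2S+\frac\varphi8\rho.$$

Suppose instead that $|j-k|\ge JK$. The first $JK$ indices of the sum include $J$ long ones, so $S\ge aJ\rho/2$. By (10) and the choice of $J$,

$$D(Q,P)\ge\frac\delta2S-(C_0+1)\rho\ge\frac\delta4S+\rho.$$

In both cases (7) follows from (9). ∎

**Theorem 1.** *Let $\lambda\in(0,1)$, and suppose one of the following holds.*

1. *$1/3\le c_2<1$ and $0<c_1\le\lambda^4(1-\lambda)/8$.*
2. *$\lambda\ge1/2$, $0<c_2<1$, and $c_1>0$ is sufficiently small in terms of $\lambda$ and $c_2$.*

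*Then there are $C$ and $\kappa_0$, depending only on $\lambda,c_1,c_2$, with the following property. For every $\kappa\ge\kappa_0$ and $N\in\mathbb N$, there exist $n\le C\kappa$, numbers $m\le1\le M=\kappa m$, a $C^\infty$ function $f\in\mathcal F(m,M)$ on $\mathbb R^n$ with Lipschitz Hessian, and $N$ iterations of (1) with $B_0=I$ and strong Wolfe steps in both phases, such that*

$$f_k-f^*\ge\tfrac12e^{-Ck/\kappa^2}(f_0-f^*),\qquad 0\le k\le N.$$

*In all these iterations except $k=0$, the first-phase search is exact and (A) holds.*

*Proof.* We first add an iteration that leads from $B_0=I$ to $B_1=\operatorname{diag}(K,I)$. Let $\nu=\mu K/(K-\lambda)\in(\mu,1)$. For $\pi>0$ consider the triple

$$P_\pi=x_1+\frac{\nu\pi}{K}[0],\qquad g_{P_\pi}=\pi[0],\qquad f_{P_\pi}=f_1+\frac{\nu\pi^2}2.$$

Take $x_0=P_{\pi_0}$ and $\bar x_0=P_{c_2\pi_0}$, where $\pi_0$ is a large constant. Then $s_0$ is a positive multiple of $-g_0$, and $y_0=(K/\nu)s_0$. So (1) gives $B_1=\operatorname{diag}(\lambda+\mu K/\nu,\,I)=\operatorname{diag}(K,I)$, and $x_1=x_0+\nu p_0$.

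Let $Q\in\{x_k,\bar x_k\}$ with $k\ge1$, and let $\pi\in\{\pi_0,c_2\pi_0\}$. By (W4), $\chi(t_i(0))\ge\chi(T)/2$ and $1-ht_i(0)\ge\varphi/2$. For $\pi_0$ large, (5) and (6) then give

$$D(Q,P_\pi)=\frac{\nu\pi^2}2+f_Q-f_1-\pi[0]^T(Q-x_1)\ge1+\sum_{1\le i<k}\alpha_ir_i^2.$$

In the other direction,

$$D(P_\pi,Q)\ge D(x_1,Q)+\nu\pi(\pi/2-\theta)\ge D(x_1,Q)+1.$$

By (8) and Lemma 2, both quantities are at least $c(1+\|Q-x_1\|^2)$. The bracket in (7) is at most $C(1+\|Q-x_1\|^2)$. Between $x_0$ and $\bar x_0$ we have $D=\nu(1-c_2)^2\pi_0^2/2$ in both orders, and the bracket is bounded. So (7) holds for the enlarged family, with a smaller $c<1$.

Since $(x_k,g_k,f_k)\to(0,0,0)$, inequality (7) persists when the triple $(0,0,0)$ is added. Take $K=\lfloor c^2(\kappa-1)/2\rfloor$, and apply Lemma 1 to this triple and those of index at most $N$. We get $f\in\mathcal F(c,c\kappa)$ with $f^*=0$, on which the data form a run of (1).

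Next we check the steps. For $k=0$, the pairs $(R_1,R_2)$ of the two phases are $((1+c_2)/2,\,c_2)$ and $(1/2,\,1/\pi_0)$. For $k\ge1$, by (5), (6) and (W1), they are

$$\Big(\frac{\varphi}{2\gamma},\ 0\Big)\qquad\text{and}\qquad\Big(\frac F{\gamma'},\ \frac1{\gamma'}+O(1/K)\Big).\tag{11}$$

From $B_{k+1}\succeq\lambda B_k$ we get $\gamma'\le\gamma/\lambda$, so $F/\gamma'>\varphi/\gamma$. Hence all steps are strong Wolfe steps if $c_1\le\varphi/(2\gamma)$ and $c_2>1/\gamma'$.

In case 1, take $\sigma=\lambda$ and choose $T$ so that $\varphi=\lambda^4/2$. This is compatible with (3), because

$$1-h\ell^2=\lambda^2>\varphi,\qquad \chi(0)-\theta\chi(T)=\lambda^2(1-\lambda^3)/2>0.$$

Since $\lambda\mu\le1/4$,

$$\gamma=\frac{1+\lambda^2}\mu<\frac2\mu,\qquad \gamma'=1+\frac{(1+\lambda)(1-\lambda\mu)^2}{\lambda\mu}>3,$$

so both requirements hold. In case 2, every $\sigma\in(0,1)$ is allowed, and $\gamma'\to\infty$ as $\sigma\to1$. Choose $\sigma$ with $1/\gamma'<c_2$, and require $c_1\le\varphi/(2\gamma)$.

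For $k\ge1$, (5) gives $(p_k-\bar p_k)^T\bar g_k=-\theta r_k^2\chi(1/h)<0$, which is (A).

Finally, $f_k$ decreases and $f_{k+K}=e^{-2\beta/K}f_k$ for $k\ge1$. Hence $f_k\ge e^{-2\beta/K}e^{-2\beta k/K^2}f_1$. Also $f_1\ge FaK/(2\beta)$ and $f_0-f_1\le\pi_0^2/2$. Thus $f_k\ge\frac12e^{-2\beta k/K^2}f_0$ for large $K$. ∎

### 3.2 Upper bound analysis

The next theorem shows that the exponent 2 is exact. It does not use (A). Auxiliary letters are defined afresh in this subsection and in the next.

**Theorem 2.** *Let $\lambda\in(0,1)$ and $0<c_1<c_2<1$. There is $c>0$, depending only on these numbers, such that the following hold for every $f\in\mathcal F(m,M)$, every $B_0\succ0$, every run of (1) with Wolfe steps, and every $k\ge\max\{4,\ \psi(B_0),\ m\operatorname{tr}H_0\}$.*

1. *$f_k-f^*\le e^{-ck/\kappa^2}(f_0-f^*)$.*
2. *If each iteration $i$ satisfies $f_{i+1}\le\bar f_i$ or $g_{i+1}^Tp_i\ge0$, then $f_k-f^*\le e^{-ck/\kappa}(f_0-f^*)$.*

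*Proof.* We may assume that the minimizer has not been reached. Averages are taken over $0\le i<k$, and $\|v\|_W^2=v^TWv$. Denote

$$\gamma_i=g_i^TH_ig_i,\qquad a_i=\frac{y_i^TH_iy_i}{y_i^Ts_i},\qquad b_i=\frac{y_i^Ts_i}{s_i^TB_is_i}.$$

As in [3], the rank-two determinant formula gives

$$d_i:=\frac{\det B_{i+1}}{\det B_i}=\lambda(1+\mu a_i)+\mu^2b_i\ge\lambda.$$

*Step 1: two potentials.* The first is the Byrd–Nocedal function $\psi$ [2]. Since $\|y_i\|^2\le My_i^Ts_i$,

$$\psi(B_{i+1})-\psi(B_i)\le\mu+\ln\frac1\lambda-U_i,\qquad U_i:=\frac{\mu\|g_i\|^2}{M\gamma_i}+\ln\frac{d_i}\lambda\ge0.$$

So the average of $U_i$ is at most $\Lambda=2+\ln(1/\lambda)$.

The second potential detects small eigenvalues. For $\varepsilon\in(0,1)$ let $\Phi(B)=\ln\det(I+\varepsilon mB^{-1})\ge0$. Then $\Phi(B_0)\le\varepsilon k$. Put

$$\tilde H_i=(B_i+\varepsilon mI)^{-1},\quad W_i=H_i-\tilde H_i,\quad \xi_i=\frac{\|g_i\|_{W_i}^2}{\gamma_i},\quad \zeta_i=\frac{\|y_i\|_{W_i}^2}{y_i^Ts_i}.$$

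Drop the index $i$, and let $X=g^TWy/\sqrt{\gamma\,y^Ts}$, so that $X^2\le\xi\zeta$. The determinant formula gives

$$
\begin{aligned}
\frac{\det(B_{i+1}+\varepsilon mI)}{\det(B_i+\varepsilon mI)}
&=(\lambda+\mu\xi)(1+\mu a-\mu\zeta)+\mu^2(\sqrt b+X)^2\\
&\le d+\mu\big(\xi(1+\mu a)-\lambda\zeta+2\mu\sqrt{b\xi\zeta}\big).
\end{aligned}
$$

Using $2\mu\sqrt{b\xi\zeta}\le\lambda\zeta/2+2\mu^2b\xi/\lambda$ and $\ln t\le t-1$, we get

$$\Phi(B_{i+1})-\Phi(B_i)\le\frac{2\mu}\lambda\xi_i-\frac{\lambda\mu}2\,\frac{\zeta_i}{d_i}.\tag{12}$$

From $W\preceq H$ and $W\preceq\varepsilon mH^2$ we have $\xi\le1$ and $\xi\le\varepsilon b\le\varepsilon d/\mu^2$. The fraction of indices with $d_i>\varepsilon^{-1/2}$ is at most $2\Lambda/\ln(1/\varepsilon)$. So the average of $\xi_i$ is at most $\sqrt\varepsilon/\mu^2+2\Lambda/\ln(1/\varepsilon)$. By (12), for any $\eta\in(0,1/2]$ we can choose $\varepsilon=\varepsilon(\eta,\lambda)$ so that the average of $\xi_i+\zeta_i/d_i$ is at most $\eta/8$.

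Call $i$ *good* if $U_i\le8\Lambda$ and $\xi_i+\zeta_i/d_i\le\eta$. At most $k/4$ indices are not good. So at least $k/4$ indices $i\le k-2$ have both $i$ and $i+1$ good. Since $f_i$ decreases, it is enough to bound the decrease at such an index.

*Step 2: proof of part 1.* Fix such an $i$. In this step $C$ depends only on $\lambda$. The numbers $a,b,d$ and $\|g\|^2/(M\gamma)$ are at most $C$, and

$$\lambda B\preceq B_{i+1}\preceq(1+\mu a)B.$$

Hence $\gamma/C\le-g^Tp\le C\gamma$ and $\|p\|_B\le C\sqrt\gamma$.

Let $u=g_{i+1}-g_i$. We claim that $\|u\|^2\ge c\,m\gamma$. We may suppose $\|u\|^2\le\varepsilon m\gamma$. Then

$$\sqrt{\gamma_{i+1}/2}\le\|g_{i+1}\|_{\tilde H_{i+1}}\le\|g\|_{H_{i+1}}+\frac{\|u\|}{\sqrt{\varepsilon m}}\le C\sqrt\gamma,$$

and so $\|u\|_W\le C\|u\|_{H_{i+1}}\le C\sqrt\gamma$. From $B_{i+1}p=-g$,

$$Bp=-g+\mu\frac{g^Tp}\gamma g-\mu\frac{y^Tp}{y^Ts}y.$$

Since $|y^Tp|\le\sqrt{a\,y^Ts}\,\|p\|_B$, this gives $\|Bp\|_W\le C\sqrt{\eta\gamma}$. Now split $p=WBp+\tilde HBp$, where $\|\tilde HBp\|\le\|p\|_B/\sqrt{\varepsilon m}$. The condition $R_2\le c_2$ of the second phase yields

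$$\frac{(1-c_2)\gamma}{C}\le u^Tp\le C\sqrt\eta\,\gamma+C\|u\|\sqrt{\frac{\gamma}{\varepsilon m}}.$$

Fixing $\eta$ small in terms of $\lambda$ and $c_2$ proves the claim.

Convexity and smoothness give $f_{i+1}\ge f_i+\alpha_ig^Tp+\|u\|^2/(2M)$. With $R_1\ge c_1$ and $\|g\|^2\ge2m(f_i-f^*)$, and with $c$ changing between inequalities,

$$f_i-f_{i+1}\ge-c_1\alpha_ig^Tp\ge\frac{c_1\|u\|^2}{2M}\ge\frac{c\,m\|g\|^2}{M^2}\ge\frac c{\kappa^2}(f_i-f^*).$$

*Step 3: proof of part 2.* At a good index $j$, the condition $R_2\le c_2$ of the first phase gives $\bar\alpha_j\ge(1-c_2)/b_j\ge c$. Hence

$$f_j-\bar f_j\ge c_1\bar\alpha_j\gamma_j\ge\frac c\kappa(f_j-f^*).\tag{13}$$

This settles the case $f_{i+1}\le\bar f_i$. If $g_{i+1}^Tp_i\ge0$, then the symmetry of $H_{i+1}$ gives $g_i^Ts_{i+1}=\bar\alpha_{i+1}g_{i+1}^Tp_i\ge0$. By convexity,

$$f_i-\bar f_{i+1}\le-\alpha_ig_i^Tp_i\le(f_i-f_{i+1})/c_1.$$

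By (13) with $j=i+1$ and $c\le1$, the left side is at least $(c/\kappa)(f_i-f^*)$. ∎

### 3.3 The scheme without averaging

At $\lambda=0$ the scheme uses the plain BFGS update at the trial point. Global convergence can then fail.

**Theorem 3.** *Let $\lambda=0$, $0<c_1<1/2$, $c_1<c_2<1$ and $\kappa>1$. There exist a strongly convex $C^\infty$ function on $\mathbb R^2$, with Lipschitz Hessian and condition number at most $\kappa$, a matrix $B_0\succ0$, and an infinite run of (1) that converges to a non-stationary point. Both phases take strong Wolfe steps, and (A) holds at every iteration.*

*Proof.* Let $a_k=1$ for even $k$ and $a_k=1-c_2/2$ for odd $k$. Choose a compactly supported $C^\infty$ function $\Theta$ that vanishes near $(1,0)$ and equals $(-1)^ka_kx^{(2)}$ near $(1-a_k,0)$ for $k=0,1$. Put

$$f(x)=\tfrac12\|x\|^2+\tau\Theta(x).$$

Localized linear corrections of this kind are also used in [7]. Fix $\tau\in(0,1)$ so small that $f$ is strongly convex with condition number at most $\kappa$, and that the points $(1-a_k,\pm a_k\tau)$ lie inside the regions where $\Theta$ is linear.

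Write $[t]=(1,t)^T$ and $[t]_\perp=(-t,1)^T$. For a large integer $k_1$, denote

$$\epsilon_k=\frac6{\tau(k+k_1)},\quad \omega_k=(-1)^k\epsilon_k,\quad \sigma_k=\omega_{k+1}+(-1)^k\tau,\quad \pi_k=1+\omega_{k+1}\sigma_k.$$

Implied constants below are independent of $k$ and $k_1$.

*The matrices.* Prescribe $s_k=-a_k[\sigma_k]$ and $y_k=-a_k[\omega_{k+1}]$. Define $B_0$ by

$$B_k=\frac{[\omega_k][\omega_k]^T}{\pi_{k-1}}+q_k[\sigma_{k-1}]_\perp[\sigma_{k-1}]_\perp^T\tag{14}$$

with $k=0$ and $q_0=\epsilon_0^3$. By the secant equation, all the BFGS updates have the form (14) with $q_k>0$, and $\det B_k=q_k\pi_{k-1}$. We have $\omega_k\sigma_k\ge0$ and $0<\pi_{k-1}\le1-\tau\epsilon_k/2$. So the identity $\det B_{k+1}/\det B_k=y_k^Ts_k/s_k^TB_ks_k$ gives

$$\frac{q_{k+1}}{q_k}\le\frac{\pi_{k-1}^2}{(1+\omega_k\sigma_k)^2}\le1-\frac3{k+k_1}\le\Big(\frac{\epsilon_{k+1}}{\epsilon_k}\Big)^3.$$

Hence $q_k\le\epsilon_k^3$. It follows that $B_k[\sigma_k]=b_k[z_k]$, with $b_k=1+O(\epsilon_k)$ and $z_k=\omega_k+O(\epsilon_k^3)$. Moreover,

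$$H_{k+1}=\frac{[\sigma_k][\sigma_k]^T}{\pi_k}+\frac{[\omega_{k+1}]_\perp[\omega_{k+1}]_\perp^T}{q_{k+1}\pi_k^2},\qquad [\omega_{k+1}]_\perp^T[z_k]=2\omega_k(1+O(\epsilon_k)).\tag{15}$$

So $-H_{k+1}[z_k]$ is a positive multiple of $(-1)^{k+1}(\nu_k,1)^T$, where $\nu_k=-\omega_{k+1}+O(\epsilon_k^2)$.

*The iterates.* Put $x_k=r_k[z_k]$ and $\bar x_k=x_k+s_k$, where

$$r_0=1,\qquad r_{k+1}=r_k\frac{1-\nu_kz_k}{1-\nu_kz_{k+1}}=r_k\big(1+O(\epsilon_k^2)\big).$$

Since $\sum\epsilon_k^2=O(1/k_1)$, the sequence $r_k$ converges and $r_k=1+O(1/k_1)$. Thus, for $k_1$ large, $g_k=x_k$ and

$$\bar g_k=\bar x_k+(0,(-1)^ka_k\tau)^T=g_k+y_k.$$

Also $\bar p_k=r_ks_k/(a_kb_k)$, and

$$x_{k+1}-x_k=t_k(\nu_k,1)^T,\qquad t_k=r_{k+1}z_{k+1}-r_kz_k=-2r_k\omega_k(1+O(\epsilon_k)).$$

This is a positive multiple of $p_k$. So we have a run of (1), and $g_k\to(\lim r_k,0)^T\ne0$.

*The step conditions.* In the first phase,

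$$R_1=1-\frac{a_k}2+\frac{a_k\tau^2}2+O(1/k_1),\qquad R_2=1-a_k+O(1/k_1).$$

In the second phase, $\|x_{k+1}-x_k\|^2\ge\epsilon_k^2$, while

$$g_{k+1}^T(x_{k+1}-x_k)=r_{k+1}t_k(\nu_k+z_{k+1})=O(\epsilon_k^3).$$

Since $f=\frac12\|x\|^2$ there, $R_1=\frac12+O(\epsilon_k)$ and $R_2=O(\epsilon_k)$. Both steps are strong Wolfe steps for $k_1$ large.

Finally, the secant equation gives $p_k=s_k-H_{k+1}\bar g_k$. Hence

$$(p_k-\bar p_k)^T\bar g_k=O(1)-\bar g_k^TH_{k+1}\bar g_k.$$

By (15) and $[\omega_{k+1}]_\perp^Ty_k=0$, the quadratic form is at least $1/\epsilon_k$. So (A) holds for $k_1$ large. ∎

## 4 Numerical values and discussions

The experiments in [3] use $\lambda=1/2$, $c_1=10^{-4}$ and $c_2=0.9$, which fall under case 1 of Theorem 1. With $\sigma=1/2$ we have $h=2$, $\ell^2=3/8$, $\theta=3$, $\gamma=5/2$ and $\gamma'=35/8$, and we may take $T=31/64$ and $F=33/16$. Table 1 lists the resulting values, calculated from (6) and (11).

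**Table 1.** Steps of the slow sequence for $\lambda=1/2$ and $k\ge1$

| Step | Step length | $R_1$ | $R_2$ | Relative decrease of $f-f^*$ |
|---|---|---|---|---|
| First phase | $4$ | $1/160$ | $0$ | order $\kappa^{-1}$ |
| Second phase, long index | $a$ | $33/70$ | $8/35+O(\kappa^{-1})$ | order $\kappa^{-1}$ |
| Second phase, short index | $a\eta/K$ | $33/70$ | $8/35+O(\kappa^{-1})$ | order $\kappa^{-2}$ |

At a short index, the discarded trial point gains about $\kappa$ times as much as the accepted point, although (A) holds. So (A) does not imply $f_{k+1}\le\bar f_k$, an implication used in the proof of [3, Theorem 2]. On $\mathcal F(m,M)$ the conclusion of that theorem is still true, by Theorem 2 above.

Now consider problems with $B_0=I$, $m\le1\le M$ and $n\le C\kappa$, where $C$ is the constant of Theorem 1. Then $\psi(B_0)\le n\ln\kappa$ and $m\operatorname{tr}H_0\le n$. Under the assumptions of Theorem 1, the worst-case number of iterations of (1) needed to reduce the gap by a factor $\epsilon\le1/4$ is therefore

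$$\Theta\big(\kappa^2\ln(1/\epsilon)\big).$$

By (2), BFGS needs $O(\kappa\ln(\kappa/\epsilon))$ iterations from the same start.

The examples have two limitations.

- The function in Theorem 1, and the Lipschitz constant of its Hessian, depend on $N$. So there is no conflict with eventual superlinear convergence on a fixed function.
- The steps in Theorems 1 and 3 are admissible Wolfe steps, as in the hypotheses of [3] and of (2). We do not claim that a particular routine, such as backtracking from a unit step, selects them. By part 2 of Theorem 2, any $\kappa^2$ example with Wolfe steps must contain second-phase steps that stop short of the line minimizer.

## 5 Conclusion

In this paper we have shown that, for a range of Wolfe constants containing those of [3], the worst case of the two-phase scheme over admissible steps is exactly quadratic in the condition number. The corresponding bound for BFGS is linear. Without averaging, the scheme can converge to a non-stationary point of a smooth strongly convex function. For $\lambda\in(0,1)$, linear dependence on $\kappa$ is recovered on runs whose second phase always does as well as the trial point or reaches the line minimizer. The worst case under a specific backtracking routine is not determined here.

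## References

1. D. K. R. Babajee, M. Z. Dauhoo, An analysis of the properties of the variants of Newton's method with third order convergence, *Appl. Math. Comput.* 183 (2006).
2. R. H. Byrd, J. Nocedal, A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, *SIAM J. Numer. Anal.* 26 (1989).
3. S. K. Chakraborty, G. Panda, A two-phase quasi-Newton method for optimization problem, arXiv:1807.11001 (2018).
4. Y.-H. Dai, Convergence properties of the BFGS algorithm, *SIAM J. Optim.* 13 (2002).
5. L. Ding, Q. Jin, J. Yang, B. Zhou, On the complexity of the BFGS method for smooth convex optimization without strong convexity, arXiv:2608.16009 (2026).
6. Q. Jin, R. Jiang, A. Mokhtari, Non-asymptotic global convergence analysis of BFGS with the Armijo–Wolfe line search, *NeurIPS* 37 (2024), arXiv:2404.16731.
7. B. Liu, Z. Wang, Z. Wen, Y. Yuan, L. Zhang, On the nonconvergence of the DFP method, arXiv:2608.21708 (2026).
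8. W. F. Mascarenhas, The BFGS method with exact line searches fails for non-convex objective functions, *Math. Program.* 99 (2004).
9. M. J. D. Powell, Some global convergence properties of a variable metric algorithm for minimization without exact line searches, *SIAM–AMS Proc.* 9 (1976).
10. A. Rodomanov, Global complexity analysis of BFGS, arXiv:2404.15051 (2024).
11. A. B. Taylor, J. M. Hendrickx, F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, *Math. Program.* 161 (2017).
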